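# Geometric Ergodicity of Gibbs Samplers for Bayesian Lassos with Priors on the Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs samplers for the Bayesian lasso and elastic net (EN) are known to be geometrically ergodic when the penalty parameters are fixed. A fully Bayesian analysis puts a prior on these parameters and draws them from their full conditional distribution within the chain. We prove that this sampler is geometrically ergodic whenever the posterior is proper and the prior is log-concave in the logarithms of the penalty parameters. The result holds for every sample size $n\ge2$, every number of covariates and every design. It covers gamma, half-Cauchy and improper power priors, and a point mass gives the known theorem for fixed penalties. For an arbitrary prior with a proper posterior, we bound the $L^2$ spectral gap on both sides by the gap of an idealized update of the penalty parameters. The two bounds differ by a polynomial factor that does not involve the data. We also show that geometric ergodicity requires the logarithm of the $L_1$ penalty parameter to have a posterior exponential moment, so it fails for some proper priors.

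**MSC 2010 subject classifications:** primary 60J05, 62F15; secondary 62J07.

**Keywords:** Bayesian lasso, elastic net, geometric ergodicity, hyperprior, isoperimetry, spectral gap, standard errors.

## 1 Introduction

Suppose that the responses $\boldsymbol y\in\mathbb R^n$ follow the linear model $\boldsymbol y=\mu\mathbf 1_n+X\beta+\epsilon$, where the $n\times p$ matrix $X$ has centered columns and the errors are iid $N(0,\sigma^2)$. The elastic net (Zou and Hastie, 2005) estimates $\beta$ by minimizing

$$\|\boldsymbol y-\mu\mathbf 1_n-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,$$

and $\lambda_2=0$ gives the lasso (Tibshirani, 1996). In the Bayesian versions of these methods the penalty becomes a prior, and the posterior is explored by a Gibbs sampler (Park and Casella, 2008). The usual justification of Monte Carlo standard errors requires this sampler to be geometrically ergodic.

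For fixed $\lambda=(\lambda_1,\lambda_2)$ this property is well understood. Khare and Hobert (2013) proved it for the lasso, and explained that an earlier argument of Kyung et al. (2010) is incorrect. Roy and Chakraborty (2017, Proposition 1) proved it for the EN when $n\ge4$. Vats (2017) treated fused and group lassos, and Rajaratnam et al. (2019) a two-block lasso sampler. Lee and Zhang (2024) obtained polynomial mixing time bounds for the two-block sampler, and Cui and Qin (2025) did so for lasso models with other log-concave likelihoods. All of these results hold the penalty fixed.

In practice $\lambda$ is unknown. Park and Casella (2008) and Kyung et al. (2010) give it a gamma prior and add a step that updates it. Roy and Chakraborty (2017) pointed out that no geometric convergence result was available for the resulting chain, even for the lasso, and we know of no later one. Random global scale parameters have been handled for horseshoe, half-$t$ and regularized priors, under truncation or moment conditions (Bhattacharya et al., 2022; Biswas et al., 2022; Nishimura and Suchard, 2023). Hamura (2025) weakens such conditions for the horseshoe, and treats more general local priors using samplers based on rejection sampling. Those results concern other priors or other chains.

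We settle the question for priors that are log-concave in $\log\lambda$, a class that includes the standard choices. For such a prior the fully Bayesian sampler is geometrically ergodic as soon as the posterior is proper (Proposition 1). For any prior with a proper posterior, we reduce the $L^2$ spectral gap, up to a polynomial factor, to a quantity attached to the update of $\lambda$. We bound that quantity below by an isoperimetric constant in one or two dimensions (Proposition 2). Propriety alone is not enough for general priors (Proposition 3).

The proofs do not construct a drift function. They combine isoperimetry with overlap of conditional distributions, a method that goes back to Lovász and Simonovits (1993) and was applied to lassos by Lee and Zhang (2024) and Cui and Qin (2025). Comparison with an idealized sampler is also a familiar device (see Qin et al., 2023). The two facts that make it work here are a variance inequality that is uniform in $\lambda$ and a two-sided estimate of the marginal likelihood.

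Section 2 describes the sampler and gives the convergence results. Section 3 concerns the choice of prior and standard errors. Section 4 gives two examples, and Section 5 discusses what remains open. The proofs of the lemmas and of Proposition 3 are in the Supplementary Material below.

## 2 Hierarchical models and Gibbs samplers for fully Bayesian lasso and elastic net

### 2.1 Gibbs samplers with random penalty parameters

We add a prior $\Pi$ on $\lambda$ to the model of Roy and Chakraborty (2017):

$$
\begin{aligned}
&\boldsymbol y\mid\mu,\beta,\sigma^2\sim N_n(\mu\mathbf 1_n+X\beta,\sigma^2I_n),\qquad \pi(\mu)\propto1,\qquad \pi(\sigma^2)\propto(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2},\\
&\beta\mid\sigma^2,\tau^2,\lambda\sim N_p(0,\sigma^2D^*_\tau),\qquad D^*_\tau=\mathrm{Diag}\{(\tau_j^{-2}+\lambda_2)^{-1}\},\\
&\tau_j^2\mid\lambda\overset{iid}{\sim}C(\lambda)^{-1}(1+\lambda_2\tau_j^2)^{-1/2}e^{-\lambda_1^2\tau_j^2/2},\qquad \lambda\sim\Pi .
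\end{aligned}\tag{1}
$$

Here $C(\lambda)=\int_0^\infty(1+\lambda_2t)^{-1/2}e^{-\lambda_1^2t/2}dt$. For the EN, $\Pi$ is a nonzero measure on $(0,\infty)^2$, possibly improper, and we put $u=(\log\lambda_1,\log\lambda_2)$. For the lasso, $\lambda_2=0$, $\Pi$ is a nonzero measure on $(0,\infty)$, and $u=\log\lambda_1$. We regard $\Pi$ as a measure in $\lambda$ or in $u$, as convenient.

Let $\tilde{\boldsymbol y}=\boldsymbol y-\bar y\mathbf 1_n$. **Throughout, $n\ge2$, $\alpha,\xi\ge0$, and either $\xi>0$ or $\tilde{\boldsymbol y}\ne0$.** Without the last condition the posterior is improper even for fixed $\lambda$. Put

$$a=n-1+2\alpha\ge1,\qquad N=a+p .$$

Let $m_\lambda(\boldsymbol y)$ be the marginal likelihood of $\lambda$. The posterior is proper when $\int m_\lambda(\boldsymbol y)\Pi(d\lambda)<\infty$. In that case $\pi$ denotes the posterior of $(\theta,\lambda)$, where $\theta=(\beta,\tau^2,\sigma^2)$, and $\nu$ denotes the posterior of $u$.

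One iteration of the sampler makes the following draws, each given the current values of the other variables.

1. Draw $\sigma^2\sim\text{Inverse-Gamma}\big(N/2,\ \xi+\{\|\tilde{\boldsymbol y}-X\beta\|^2+\beta^TD_\tau^{*-1}\beta\}/2\big)$.
2. Draw $1/\tau_j^2\sim\text{Inverse-Gaussian}(\lambda_1\sigma/|\beta_j|,\lambda_1^2)$ independently. If $\beta_j=0$, this means $\lambda_1^2\tau_j^2\sim\chi^2_1$.
3. Draw $\beta\sim N_p(\Sigma X^T\tilde{\boldsymbol y},\sigma^2\Sigma)$, where $\Sigma=(X^TX+D_\tau^{*-1})^{-1}$.
4. Draw $\lambda$ from the distribution proportional to $\ell(\lambda,\theta)\Pi(d\lambda)$, where
$$\ell(\lambda,\theta)=C(\lambda)^{-p}e^{-\lambda_1^2T/2-\lambda_2B/2},\qquad T=\sum_j\tau_j^2,\qquad B=\|\beta\|^2/\sigma^2 .$$

We call Step 4 the *joint update*. When $\Pi=\Pi_1\otimes\Pi_2$ we also allow *separate updates*, which draw $\lambda_1$ and then $\lambda_2$ from their full conditionals. **The results below apply to both versions.** The state space is $\mathbb R^p\times\mathbb R_+^p\times\mathbb R_+\times\operatorname{supp}\Pi$.

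If $\Pi$ is a point mass, this is the chain of Roy and Chakraborty (2017). For the lasso with $\lambda_1^2\sim\text{Gamma}(\alpha_1,\xi_1)$, Step 4 is the update $\lambda_1^2\sim\text{Gamma}(p+\alpha_1,\xi_1+T/2)$ of Park and Casella (2008).

### 2.2 Geometric convergence of the fully Bayesian Gibbs sampler

Let $K$ be the transition kernel, and let $\|K\|$ be its operator norm on the mean zero functions in $L^2(\pi)$. We call $1-\|K\|$ the *spectral gap*. The chain is *geometrically ergodic* if there are $r<1$ and a finite function $W$ such that

$$\|K^m(x,\cdot)-\pi\|_{\rm TV}\le W(x)r^m\qquad\text{for every state $x$ and every $m$.}\tag{2}$$

Call $\Pi$ *log-concave on the log scale* if, as a measure in $u$, it has a log-concave density with respect to Lebesgue measure on some affine subspace. The density need not be integrable, and the subspace may be a line or a point.

**Proposition 1.** *Suppose that $\Pi$ is log-concave on the log scale and that the posterior is proper. Then, for every $n\ge2$, $p$ and $X$, the fully Bayesian lasso or EN Gibbs chain is geometrically ergodic and $\|K\|<1$.*

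The propriety assumption cannot be weakened, since otherwise there is no posterior distribution to converge to. A point mass $\Pi$ gives Proposition 1 of Roy and Chakraborty (2017), with $n\ge2$ in place of $n\ge4$.

We deduce Proposition 1 from a quantitative result for arbitrary priors. Each Gibbs step acts on $L^2(\pi)$ as an orthogonal projection, namely conditional expectation given the variables that the step leaves unchanged. Denote these projections by $P_\sigma,P_\tau,P_\beta$ and either $P_\lambda$ or $P_{\lambda_1},P_{\lambda_2}$. Set

$$\mathcal E(f)=\|f-P_\lambda f\|^2\quad\text{or}\quad\mathcal E(f)=\|f-P_{\lambda_1}f\|^2+\|f-P_{\lambda_2}f\|^2,$$

according to the version used. Define

$$\gamma=\inf_g\ \mathcal E(g)/\operatorname{Var}_\pi g,$$

where $g$ ranges over the nonconstant square integrable functions of $\lambda$ alone. Put $\gamma=1$ if there are none. For the joint update, $\gamma$ is the spectral gap of the idealized chain that alternates exact draws of $\theta\mid\lambda$ and $\lambda\mid\theta$.

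For a probability measure $\omega$ on $\mathbb R^d$ with a given norm, and for $h>0$, let $\phi_h(\omega)$ be the largest $\phi\in[0,1]$ such that

$$\omega\{(S_1\cup S_2)^c\}\ge\phi\min\{\omega(S_1),\omega(S_2)\}$$

for all Borel sets $S_1,S_2$ at distance at least $h$. For $\nu$ we use the maximum norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Proposition 2.** *Let $\Pi$ be any prior for which the posterior is proper. Then*

$$N^{-3}\gamma\ \lesssim\ 1-\|K\|\ \le\ 2\gamma,\tag{3}$$

*and, for every $h>0$,*

$$1-\|K\|\ \gtrsim\ N^{-3}e^{-14Nh}\,\phi_h(\nu)^2 .\tag{4}$$

*If $\|K\|<1$, then (2) holds with $r=\exp\{-(1-\|K\|)/40\}$.*

With $h=1/N$, the lower bound (4) is of order $N^{-3}\phi_{1/N}(\nu)^2$. The data enter only through the distribution $\nu$, which has dimension at most two. Section 4.2 shows that dependence on the data is unavoidable.

Four lemmas are needed. The first determines the marginal likelihood up to constants. Put $s=\lambda_1+\sqrt{\lambda_2}$ and

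$$F(s)=\det(I_n+s^{-2}XX^T)^{-1/2}\big\{2\xi+\tilde{\boldsymbol y}^T(I_n+s^{-2}XX^T)^{-1}\tilde{\boldsymbol y}\big\}^{-a/2},$$

$$\kappa=\begin{cases}\operatorname{rank}X&\text{if $\xi>0$ or $\tilde{\boldsymbol y}$ is not in the column space of $X$,}\\ \operatorname{rank}X-a&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Up to a factor free of $\lambda$, the ratio $m_\lambda(\boldsymbol y)/F(s)$ lies between two positive constants that depend only on $a$ and $p$. In particular, for given data, $m_\lambda(\boldsymbol y)/\min(1,s)^\kappa$ is bounded away from zero and infinity.*

The remaining lemmas assume a proper posterior. The next one controls the first three steps, with a constant that does not depend on $\lambda$, $X$ or $\boldsymbol y$.

**Lemma 2.** *For every $f\in L^2(\pi)$,*

$$E_\pi\operatorname{Var}(f\mid\lambda)\lesssim N^3\big(\|f-P_\sigma f\|^2+\|f-P_\tau f\|^2+\|f-P_\beta f\|^2\big).$$

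**Lemma 3.** *For every $h>0$, $\gamma\gtrsim e^{-14Nh}\phi_h(\nu)^2$.*

The last lemma carries an $L^2$ bound over to every starting state.

**Lemma 4.** *For every state $x$, $K(x,\cdot)$ has a density $R_x$ with respect to $\pi$, and $\int R_x^{1/40}\,dK(x,\cdot)<\infty$.*

*Proof of Proposition 2.* Let $f$ have mean zero and put $g=E(f\mid\lambda)$. Assume $\gamma>0$, since otherwise the lower bound in (3) is trivial. We have $\mathcal E(g)\le2\mathcal E(f)+4\|f-g\|^2$ and $\gamma\le2$. Lemma 2 therefore gives

$$\|f\|^2=\|f-g\|^2+\|g\|^2\le\gamma^{-1}\{2\mathcal E(f)+6\|f-g\|^2\}\lesssim\gamma^{-1}N^3\sum_P\|f-Pf\|^2,$$

where the sum runs over the at most five projections whose product is $K$.

We now use a standard argument for products of projections (compare Chlebicka et al., 2023). Let $f_0=f,f_1,\dots,f_d=Kf$ be obtained by applying the projections one at a time. Then

$$\|f\|^2-\|Kf\|^2=\sum_i\|f_{i-1}-f_i\|^2 .$$

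If $P$ is the projection that produces $f_i$, then $\|f-Pf\|^2\le\|f-f_i\|^2\le5(\|f\|^2-\|Kf\|^2)$. Hence $1-\|K\|^2\gtrsim N^{-3}\gamma$, which gives the lower bound in (3). Lemma 3 then gives (4).

For the upper bound, let $g$ be a mean zero function of $\lambda$. It is fixed by $P_\sigma,P_\tau,P_\beta$. So $\langle g,Kg\rangle$ equals $\langle g,P_\lambda g\rangle$ or $\langle P_{\lambda_1}g,P_{\lambda_2}g\rangle$, and both are at least $\|g\|^2-\frac32\mathcal E(g)$.

Finally, split $R_x$ at a level $M$. The part $R_x1\{R_x\le M\}$ has $L^2(\pi)$ norm at most $\sqrt M$, and Markov's inequality bounds the mass of the other part. Thus

$$\|K^{m+1}(x,\cdot)-\pi\|_{\rm TV}\le\sqrt M\,\|K\|^m+M^{-1/40}\int R_x^{1/40}dK(x,\cdot).$$

Take $M=\exp\{m(1-\|K\|)\}$ and apply Lemma 4. ∎

*Proof of Proposition 1.* If $\kappa\ge0$, then $\min(1,s)^\kappa$ is within constant multiples of

$$\min(1,\lambda_1)^\kappa+\min(1,\sqrt{\lambda_2})^\kappa .$$

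If $\kappa<0$, it is within constant multiples of $1+s^\kappa$. For the lasso, omit the term in $\lambda_2$. Each summand is a positive log-concave function of $u$. For $s^\kappa$ this holds because $\log(e^{u_1}+e^{u_2/2})$ is convex.

By Lemma 1, $\nu$ is therefore within constant multiples of a sum of at most two log-concave measures, each equivalent to $\Pi$. These measures are finite because the posterior is proper. Lemma S2 of the Supplementary Material gives $\phi_h(\nu)>0$, and Proposition 2 applies. ∎

## 3 Priors for the tuning parameters and standard errors

### 3.1 Choice of the prior

Gamma, inverse gamma, half-$t$, log-normal, uniform and power priors on a positive power of $\lambda_i$ are all log-concave on the log scale. So are products of these priors, and priors that fix one parameter or the ratio $\lambda_2/\lambda_1$ and use one of them for the remaining parameter. Lemma 1 reduces propriety to the condition $\int\min(1,s)^\kappa\Pi(d\lambda)<\infty$.

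**Corollary 1.** *Let $\lambda_1^2$ and $\lambda_2$ have independent gamma priors with positive shapes $\alpha_1,\alpha_2$ and positive rates. For the lasso put $\alpha_2=0$. The posterior is proper if and only if $\kappa+2\alpha_1+2\alpha_2>0$, and the chain is then geometrically ergodic. The inequality holds for all shapes if $\xi>0$, or if $\tilde{\boldsymbol y}$ is not in the column space of $X$, or if $\alpha=0$ and $\operatorname{rank}X=n-1$.*

Indeed, in polar coordinates for $(\lambda_1,\sqrt{\lambda_2})$, propriety is equivalent to $\int_0^1s^{\kappa+2\alpha_1+2\alpha_2-1}ds<\infty$. In the three listed cases $\kappa\ge0$.

Proposition 2 also covers every proper prior with bounded support in $u$, including priors on a finite grid. For these, $\phi_h(\nu)=1$ once $h$ exceeds the diameter of the support. In the opposite direction we have the following necessary condition.

**Proposition 3.** *Let $\Pi$ be any prior for which the posterior is proper. If the chain is geometrically ergodic, then $E_\pi(\lambda_1^\varepsilon+\lambda_1^{-\varepsilon})<\infty$ for some $\varepsilon>0$.*

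### 3.2 Standard errors

**Corollary 2.** *Suppose that $\|K\|<1$, as is the case under Proposition 1, and let $g\in L^2(\pi)$. From every starting state, the average $\bar g_m$ of $g$ over $m$ iterations satisfies*

$$\sqrt m(\bar g_m-E_\pi g)\xrightarrow{d}N(0,\psi_g^2),\qquad\psi_g^2\le\frac{1+\|K\|}{1-\|K\|}\operatorname{Var}_\pi g .$$

*Proof.* The series $\sum_mK^m(g-E_\pi g)$ converges in $L^2(\pi)$, so the Poisson equation has a square integrable solution. This gives the stationary central limit theorem (Gordin and Lifšic, 1978). By (2) the chain is positive Harris recurrent, so the same limit holds from every state (Meyn and Tweedie, 1993, Proposition 17.1.6). The bound on $\psi_g^2$ follows by summing the autocovariances. ∎

Geometric ergodicity also makes the batch means and spectral variance estimators of Flegal and Jones (2010) available, under their conditions on moments and tuning.

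## 4 Applications

### 4.1 A threshold in the tails of the prior

Consider the lasso with $\kappa\ge0$, and give $u=\log\lambda_1$ the prior density proportional to $\exp(-|u|^\eta)$, where $\eta>0$. By Lemma 1 the posterior is proper, and its right tail is within constant multiples of the prior's. Propositions 1 and 3 show that the chain is geometrically ergodic *if and only if* $\eta\ge1$. In the same way, a Cauchy or Student prior on $\log\lambda_1$ gives a proper posterior and a chain that is not geometrically ergodic.

### 4.2 Nearly collinear covariates

For fixed $\lambda$, (3) bounds the spectral gap below in terms of $N$ alone. No such bound holds under a gamma prior.

Take the lasso with $n=7$, $p=2$, $\alpha=\xi=0$ and $\lambda_1^2\sim\text{Gamma}(1,1)$. Let $e_1,e_2,e_3$ be orthonormal and orthogonal to $\mathbf 1_n$. For $0<\varepsilon\le1/2$, let $X$ have the unit columns $\sqrt{1-\varepsilon^2}\,e_1\pm\varepsilon e_2$, and let $\tilde{\boldsymbol y}=e_2+\varepsilon^{3/2}e_3$.

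By Lemma 1, the density of $\nu$ at $u=\log s$ is within absolute constant multiples of

$$(s/\varepsilon^{5/2})^4,\qquad\varepsilon^5s^{-2},\qquad s^3,\qquad s^2e^{-s^2}$$

on the intervals $s\le\varepsilon^{5/2}$, $\varepsilon^{5/2}\le s\le\varepsilon$, $\varepsilon\le s\le1$ and $s\ge1$, respectively. Hence $g=1\{\lambda_1>\varepsilon\}$ has variance $\gtrsim1$. Since $1\{T^{-1/2}>\varepsilon\}$ is a function of $\theta$, inequality (S.10) below gives

$$\mathcal E(g)\le\pi\big(g\ne1\{T^{-1/2}>\varepsilon\}\big)\lesssim\int e^{-|u-\log\varepsilon|/2}\nu(du)\lesssim\varepsilon^{1/2}.$$

By (3), $1-\|K\|\lesssim\varepsilon^{1/2}$. The chain is geometrically ergodic for each $\varepsilon$, but its gap tends to zero with $\varepsilon$. With $\lambda_1$ fixed at any value, the gap for the same data is bounded below by an absolute constant.

## 5 Discussions

For priors that are log-concave on the log scale, updating the penalty parameters preserves geometric ergodicity whenever the posterior is proper. It can still slow the chain greatly, because $\nu$ may have well separated modes.

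Several questions remain. We have not optimized the powers of $N$ in Proposition 2. For arbitrary priors, $\gamma>0$ characterizes the existence of an $L^2$ gap, but our necessary and sufficient conditions for (2) do not coincide. We have also assumed exact draws of $\lambda$. For the EN, Metropolis updates and the reparameterized updates of Hans and Liu (2025) define other chains, which we have not analyzed.

## Supplementary Material

### S.1 Variance and isoperimetric inequalities

For random elements $U,V$, put

$$\delta(U,V)=\inf_g\frac{E\operatorname{Var}\{g(U)\mid V\}}{\operatorname{Var}g(U)} .$$

This is one minus the squared maximal correlation, so it is symmetric in $U$ and $V$. Every square integrable $f$ satisfies

$$\delta(U,V)\operatorname{Var}f\le3\{E\operatorname{Var}(f\mid U)+E\operatorname{Var}(f\mid V)\}.\tag{S.1}$$

To see this, let $g=E(f\mid U)$. Then $\operatorname{Var}f=E(f-g)^2+\operatorname{Var}g$, while $E\operatorname{Var}(g\mid V)\le2E\operatorname{Var}(f\mid V)+2E(f-g)^2$.

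The *overlap* of two probability measures $Q,Q'$ is the mass of $Q\wedge Q'$. If it is at least $o$, then for real numbers $z,z'$ and any function $\varphi$,

$$o\,(z-z')^2\le2\int(z-\varphi)^2dQ+2\int(z'-\varphi)^2dQ'.\tag{S.2}$$

The next lemma is a form of Cheeger's level set argument (compare Lawler and Sokal, 1988).

**Lemma S1.** *(a) Let $g$ be bounded and $w\ge0$. Suppose that $|g(x)-g(x')|\le w(x)+w(x')$ whenever $\|x-x'\|\le h$. Then $\phi_h(\omega)^2\operatorname{Var}_\omega g\le81\int w^2d\omega$.*

*(b) Let $U\sim\omega$. Suppose that the laws of $V$ given $U=x$ and given $U=x'$ have overlap at least $o$ whenever $\|x-x'\|\le h$. Then $\delta(U,V)\ge o\,\phi_h(\omega)^2/162$.*

*Proof.* (a) Assume that $\phi=\phi_h(\omega)>0$ and that $g$ has median zero. For $z>0$, the sets $S_1=\{g-w>z\}$ and $S_2=\{g+w<z\}$ are at distance at least $h$. The complement of their union is $S_3=\{|g-z|\le w\}$. Both $\omega(S_1)$ and $\omega(S_2)$ are at least $\omega(g>z)-\omega(S_3)$. Therefore

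$$\omega(g>z)\le(2/\phi)\,\omega(|g-z|\le w).$$

The symmetric bound holds for $z<0$. Integrating against $2|z|\,dz$ gives, with norms in $L^2(\omega)$,

$$\|g\|^2\le(8/\phi)\int w(|g|+w)\,d\omega\le(8/\phi)\|w\|(\|g\|+\|w\|).$$

This forces $\|g\|\le9\|w\|/\phi$.

(b) For bounded $g$, let $\varphi(V)=E\{g(U)\mid V\}$ and $e(x)=E[\{g(x)-\varphi(V)\}^2\mid U=x]$. By (S.2), part (a) applies with $w=(2e/o)^{1/2}$. Bounded functions are dense in $L^2(\omega)$. ∎

We use the following facts about log-concave probability measures (Prékopa, 1973; Borell, 1974). Their marginals are log-concave and their moments are finite. For compact $A,A'$ and $0<\varepsilon<1$,

$$\omega\{(1-\varepsilon)A+\varepsilon A'\}\ge\omega(A)^{1-\varepsilon}\omega(A')^\varepsilon .$$

If $\int\|x-x_0\|\,d\omega\le M$, then $\omega(\|x-x_0\|>3Mt)\le2^{-(t+1)/2}$ for $t\ge1$. Part (a) of the next lemma is essentially due to Bobkov (1999). We give the argument because we need it for a general norm.

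**Lemma S2.** *(a) If $\omega$ is log-concave and $\int\|x-x_0\|\,d\omega\le M$, then $\phi_h(\omega)\gtrsim\min(1,h/M)$.*

*(b) If $c_1\le d\omega/d\omega'\le c_2$, then $\phi_h(\omega)\ge(c_1/c_2)\phi_h(\omega')$.*

*(c) If $\phi_h(\omega_1),\phi_h(\omega_2)\ge\phi>0$ and $\omega_1,\omega_2$ have overlap $o$, then $\phi_h\{(\omega_1+\omega_2)/2\}\ge o\phi/4$.*

*Proof.* Let $S_1,S_2$ be at distance at least $h$, and put $S_3=(S_1\cup S_2)^c$.

(a) By inner regularity we may take $S_1,S_2$ compact, with $0<z=\omega(S_1)\le\omega(S_2)$. Let $L=\log(1/z)\ge\log2$. The closed ball $A$ with center $x_0$ and radius $\varrho=36ML$ has mass at least $1-z/8$.

Put $\varepsilon=h/(h+3\varrho)$. The two sets $(1-\varepsilon)S_i+\varepsilon A$ are disjoint, because $(1-\varepsilon)h>2\varepsilon\varrho$. Hence

$$z(1+\varepsilon L)+\omega(S_2)\le\omega(S_1)^{1-\varepsilon}+\omega(S_2)^{1-\varepsilon}\le(1-z/8)^{-\varepsilon}\le1+\varepsilon z/7 .$$

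So $\omega(S_3)\ge z\varepsilon L/2$, and $\varepsilon L=hL/(h+108ML)\gtrsim\min(1,h/M)$.

(b) This is immediate from the definition.

(c) Let $\omega=(\omega_1+\omega_2)/2$. If the same set $S_i$ is the smaller one under both measures, add the two inequalities. Otherwise we may suppose that $S_1$ is smaller under $\omega_1$ and $S_2$ is smaller under $\omega_2$. Then

$$o\le\omega_1(S_1\cup S_3)+\omega_2(S_2)\le(4/\phi)\,\omega(S_3).\qquad∎$$

### S.2 Proof of Lemma 1

From now on write $b=\beta/\sigma$, $\rho=1/\sigma$ and $t_j=\tau_j^2$. We use the identity of Andrews and Mallows (1974):

$$\int_0^\infty\lambda_1(2\pi t)^{-1/2}\exp\Big(-\frac{z^2}{2t}-\frac{\lambda_1^2t}2\Big)dt=e^{-\lambda_1|z|}.\tag{S.3}$$

It shows that, given $\lambda$, the $b_j$ are a priori iid with density proportional to $e^{-\lambda_1|z|-\lambda_2z^2/2}$. Up to a factor free of $\lambda$, $m_\lambda(\boldsymbol y)$ is the prior mean of

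$$H(b)=\int_0^\infty\rho^{a-1}\exp\{-\xi\rho^2-\|\rho\tilde{\boldsymbol y}-Xb\|^2/2\}\,d\rho .$$

If instead $b\sim N_p(0,D)$, the mean of $H(b)$ is $2^{a/2-1}\Gamma(a/2)F_D$, where

$$F_D=\det(I_n+XDX^T)^{-1/2}\{2\xi+\tilde{\boldsymbol y}^T(I_n+XDX^T)^{-1}\tilde{\boldsymbol y}\}^{-a/2}.$$

Note that $F(s)=F_{s^{-2}I}$.

Let $\vartheta=\lambda_1/s$. The density of $sb_j$ is proportional to $\exp\{-\vartheta|z|-(1-\vartheta)^2z^2/2\}$, and

$$|z|-\tfrac12\le\vartheta|z|+(1-\vartheta)^2z^2/2\le(z^2+1)/2 .$$

So this density is $\gtrsim$ the standard normal density and $\lesssim$ the standard Laplace density. The first comparison gives the lower bound in the lemma.

By the second comparison and (S.3), the upper bound reduces to bounding $EF_D$ for $D=s^{-2}\mathrm{Diag}(W_1,\dots,W_p)$, where the $W_j$ are iid exponential with mean 2. Expansion in principal minors gives

$$\det(I_n+XDX^T)\ge\det(I_n+s^{-2}XX^T)\prod_j\min(1,W_j).$$

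Also $I_n+XDX^T\preceq(I_n+s^{-2}XX^T)\prod_j\max(1,W_j)$. Therefore

$$F_D\le F(s)\prod_j\min(1,W_j)^{-1/2}\max(1,W_j)^{a/2},$$

and the product has a finite mean that depends only on $a$ and $p$.

For the last assertion, diagonalize $XX^T$. The determinant factor of $F(s)$ is of order $\min(1,s)^{\operatorname{rank}X}$. The quantity in braces is of order $1$ in the first case of the definition of $\kappa$, and of order $\min(1,s)^2$ in the second. ∎

### S.3 Conditional distributions

In the coordinates $\theta=(b,t,\rho)$, the posterior is proportional to $G(\theta)\ell(\lambda,\theta)\,d\theta\,\Pi(d\lambda)$, where

$$G(\theta)=\rho^{a-1}\prod_jt_j^{-1/2}\exp\Big\{-\xi\rho^2-\frac12\|\rho\tilde{\boldsymbol y}-Xb\|^2-\sum_j\frac{b_j^2}{2t_j}\Big\}.$$

Write $E_\lambda$ for posterior expectation given $\lambda$. Given $(b,\rho,\lambda)$, the $t_j$ are independent, with densities

$$\lambda_1(2\pi t_j)^{-1/2}\exp\Big(\lambda_1|b_j|-\frac{b_j^2}{2t_j}-\frac{\lambda_1^2t_j}{2}\Big)\le\lambda_1(2\pi t_j)^{-1/2}.\tag{S.4}$$

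From (S.3),

$$E_\lambda(\lambda_1^2t_j\mid b)=1+\lambda_1|b_j|,\qquad E_\lambda\big[e^{(b_j^2/t_j+\lambda_1^2t_j)/4}\mid b\big]=\sqrt2\,e^{\lambda_1|b_j|/2}.\tag{S.5}$$

Given $\lambda$, the density of $(b,\rho)$ is proportional to $\rho^{a-1}e^{-\lambda_1\|b\|_1-q(b,\rho)}$, where

$$q=\xi\rho^2+\|\rho\tilde{\boldsymbol y}-Xb\|^2/2+\lambda_2B/2 .$$

This density is log-concave because $a\ge1$. The reparameterization is that of Park and Casella (2008), also used by Lee and Zhang (2024). By rescaling, the integral of $\rho^{a-1}e^{-z\lambda_1\|b\|_1-z^2q}$ is proportional to $z^{-N}$ for $z>0$. Differentiating at $z=1$ gives $E_\lambda(\lambda_1\|b\|_1+2q)=N$. Together with (S.5), this yields

$$E_\lambda(\lambda_1\|b\|_1)\le N,\qquad E_\lambda(\lambda_1^2T+\lambda_2B)\le2N.\tag{S.6}$$

Define

$$Z(\lambda)=\int G(\theta)e^{-\lambda_1^2T/2-\lambda_2B/2}d\theta\ \propto\ C(\lambda)^pm_\lambda(\boldsymbol y).$$

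It is finite by Lemma 1. The partial derivatives of $\log Z$ in $u$ are $-E_\lambda(\lambda_1^2T)$ and $-E_\lambda(\lambda_2B)/2$. So $\log Z$ is $2N$-Lipschitz in the maximum norm. Moreover,

$$|\partial_{u_1}\log C|\le2,\qquad|\partial_{u_2}\log C|\le1/2 .\tag{S.7}$$

The first bound holds because the prior of $t_j$ is an exponential law with mean $2/\lambda_1^2$, tilted by a nonincreasing function. The second follows by differentiating under the integral. Consequently,

$$\log m_\lambda(\boldsymbol y)\text{ is $5N$-Lipschitz in $u$.}\tag{S.8}$$

Suppose that $\|u-u'\|_\infty\le h$, and let $\lambda^*$ be the coordinatewise maximum of $\lambda$ and $\lambda'$. The densities of $\theta\mid\lambda$ and $\theta\mid\lambda'$ are both at least

$$G(\theta)e^{-\lambda_1^{*2}T/2-\lambda_2^*B/2}\big/\max\{Z(\lambda),Z(\lambda')\}.$$

Integrating, we find that

$$\text{the laws of $\theta\mid\lambda$ and $\theta\mid\lambda'$ have overlap at least }e^{-2Nh}.\tag{S.9}$$

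Next put $\Delta=\frac12\log(\lambda_1^2T)$. By (S.4), the density of $\lambda_1^2t_1$ at $z$ is at most $(2\pi z)^{-1/2}$. Together with (S.6), this gives

$$E_\lambda e^{|\Delta|/2}\le E_\lambda(\lambda_1^2T)^{1/4}+E_\lambda(\lambda_1^2t_1)^{-1/4}\le(2N)^{1/4}+3 .\tag{S.10}$$

Finally, Step 4 is well defined when the posterior is proper, even if $\Pi$ is not. The integral $\int\ell(\lambda,\theta)\Pi(d\lambda)$ is finite for almost every $\theta$ and is nonincreasing in $T$ and $B$. It is therefore finite whenever $b\ne0$, which holds almost surely after Step 3. For separate updates, (S.7) then shows that the two one-dimensional integrals are finite for every value of the other parameter.

### S.4 Proof of Lemma 2

Fix $\lambda$. All distributions in this proof are conditional on $\lambda$.

*The pair $(b,t)$.* The marginal law of $b$ is log-concave. Use the norm $\lambda_1\|\cdot\|_1$. By (S.6) and Lemma S2(a), this law has $\phi_1\gtrsim1/N$.

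Given $b$ and $b'$, let $b_j^*=\max(|b_j|,|b_j'|)$. By (S.3) and (S.4), the laws of $t\mid b$ and $t\mid b'$ have overlap at least

$$\exp\{\lambda_1\min(\|b\|_1,\|b'\|_1)-\lambda_1\|b^*\|_1\}\ge e^{-\lambda_1\|b-b'\|_1}.$$

Lemma S1(b) gives $\delta(b,t)\gtrsim N^{-2}$. Since $t$ and $\rho$ are independent given $b$, we have $\delta(t,(b,\rho))=\delta(t,b)$. By (S.1),

$$\operatorname{Var}f\lesssim N^2\{E\operatorname{Var}(f\mid\beta,\sigma^2)+E\operatorname{Var}(f\mid t)\}.\tag{S.11}$$

*The pair $(\sigma^2,\beta)$ given $t$.* Given $t$, the variable $\rho^2$ has a gamma law with shape $a/2\ge1/2$. So $\log\rho^2$ is log-concave, with variance at most $\pi^2/2$.

The law of $\beta$ given $(\rho,t)$ is $N_p(\Sigma X^T\tilde{\boldsymbol y},\rho^{-2}\Sigma)$. For two values of $\log\rho^2$ that differ by $z$, with $|z|\le p^{-1/2}$, the Kullback–Leibler divergence between these laws is $p(e^z-1-z)/2\le1/2$. By Pinsker's inequality their overlap is at least $1/2$.

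Lemmas S2(a) and S1(b) give $\delta(\sigma^2,\beta)\gtrsim1/p$ conditionally on $t$. By (S.1),

$$E\operatorname{Var}(f\mid t)\lesssim p\{E\operatorname{Var}(f\mid\sigma^2,t)+E\operatorname{Var}(f\mid\beta,t)\}.$$

Substitute this into (S.11), use $p\le N$, and integrate over $\lambda$. ∎

### S.5 Proof of Lemma 3

For the joint update, $\gamma=\delta(\lambda,\theta)$. The result follows from (S.9) and Lemma S1(b).

For separate updates, let $g$ be a bounded function of $\lambda$, and put $e_i(\lambda)=E_\lambda\{g(\lambda)-P_{\lambda_i}g\}^2$. Then $\mathcal E(g)=\int(e_1+e_2)\,d\nu$. The function $P_{\lambda_i}g$ does not involve $\lambda_i$. So if $u$ and $u'$ differ only in coordinate $i$, by at most $2h$, then (S.2) and (S.9) give

$$\{g(\lambda)-g(\lambda')\}^2\le2e^{4Nh}\{e_i(\lambda)+e_i(\lambda')\}.$$

Cover the $u$-plane by the squares $J=hk+[0,2h)^2$, $k\in\mathbb Z^2$. On each square $\Pi$ is a finite product measure, and by (S.8) $m_\lambda(\boldsymbol y)$ varies by a factor of at most $e^{10Nh}$. Apply the Efron–Stein inequality to the normalized restriction of $\Pi$ to $J$. It yields a constant $g_J$ such that

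$$\int_J(g-g_J)^2d\nu\le2e^{14Nh}\int_J(e_1+e_2)\,d\nu .$$

If $\Pi(J)=0$, take $g_J=0$.

Put $w(u)=\max_{J\ni u}|g(u)-g_J|$. Any two points within distance $h$ lie in a common square, so $g$ and $w$ satisfy the hypothesis of Lemma S1(a). Each point lies in four squares, so $\int w^2d\nu\le8e^{14Nh}\mathcal E(g)$. Lemma S1(a) and the density of bounded functions complete the proof. ∎

### S.6 Proof of Lemma 4

Let $x=(\beta,\tau^2,\sigma^2,\lambda)$, and use primes for the values after one iteration. The constants $c_x$ in this proof are finite and positive. They may depend on $x$, the prior and the data, but not on the primed variables. Let $k(\theta')$ be the density of $\theta'=(b',t',\rho')$ after Steps 1–3.

We first show that

$$R_x\le c_x\,\frac{k(\theta')}{G(\theta')}\exp(2\lambda_1^2T'+\lambda_2B').\tag{S.12}$$

For the joint update,

$$R_x=\frac{c_x\,k(\theta')}{G(\theta')\int\ell(\lambda'',\theta')\Pi(d\lambda'')}.$$

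Restrict the integral to $\lambda_i/2\le\lambda''_i\le2\lambda_i$. This set has positive prior mass because $\lambda\in\operatorname{supp}\Pi$, and (S.12) follows.

For separate updates, $R_x=c_x\,k(\theta')\,\ell((\lambda_1',\lambda_2),\theta')/\{G(\theta')I_1I_2\}$, where

$$I_1=\int\ell((\lambda_1'',\lambda_2),\theta')\Pi_1(d\lambda_1''),\qquad I_2=\int\ell((\lambda_1',\lambda_2''),\theta')\Pi_2(d\lambda_2'').$$

The same restriction, together with (S.7), gives

$$I_1\ge c_xe^{-2\lambda_1^2T'-\lambda_2B'/2},\qquad I_2\ge c_x\,\ell((\lambda_1',\lambda_2),\theta')\,e^{-\lambda_2B'/2}.$$

Again (S.12) follows.

We now bound $k$. We have $\rho'^2\sim\text{Gamma}(N/2,S)$, with rate

$$S=\xi+\{\|\tilde{\boldsymbol y}-X\beta\|^2+\beta^TD_\tau^{*-1}\beta\}/2>0 .$$

So the density of $\rho'$ is at most $c_x\rho'^{N-1}$. By (S.4), the conditional density of $t'$ is at most $c_x\prod_jt_j'^{-1/2}$. By Hadamard's inequality, the conditional density of $b'$ is at most $c_x\prod_j(1+1/t_j')^{1/2}$. Put

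$$Y(b')=\|\rho'\tilde{\boldsymbol y}-Xb'\|^2+\sum_jb_j'^2/t_j'+\lambda_2\|b'\|^2 .$$

Then (S.12) gives

$$R_x\le c_x\,\rho'^p\prod_j(1+1/t_j')^{1/2}\exp\{\xi\rho'^2+Y(b')+2\lambda_1^2T'\}.$$

Given $(\rho',t')$, the density of $b'$ is proportional to $e^{-Y/2}$. Hence $\chi=Y(b')-\min Y$ has the $\chi_p^2$ law. Also,

$$\xi\rho'^2+\min Y\le\xi\rho'^2+Y(\rho'\beta)\le2S\rho'^2+\sum_j\rho'^2\beta_j^2/t_j' .$$

It follows that

$$R_x\le c_x\cdot\rho'^p\cdot\prod_j(1+1/t_j')^{1/2}\cdot e^{2S\rho'^2}\cdot e^{\chi}\cdot\exp\Big\{2\sum_j(\rho'^2\beta_j^2/t_j'+\lambda_1^2t_j')\Big\}.$$

Each of the five random factors has a finite moment of order $1/8$. This is clear for the first, third and fourth. For the second it follows from (S.4) and the conditional independence of the $t_j'$. For the fifth, (S.5) shows that the moment is $2^{p/2}E\exp(\lambda_1\rho'\|\beta\|_1/2)$, which is finite because $\rho'$ has Gaussian tails. Hölder's inequality gives $ER_x^{1/40}<\infty$. ∎

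### S.7 Proof of Proposition 3

The argument adapts the derivation of exponential moments from a spectral gap (Aida and Stroock, 1994). Because $K$ is not reversible, we use the entropy inequality of Donsker and Varadhan (1975) in place of the gap.

Let $\eta_A\ge1$ be the return time to a set $A$. For a geometrically ergodic chain, every set of positive $\pi$-measure contains a set $A$ with $\pi(A)>0$ and $\sup_{x\in A}E_x\zeta^{\eta_A}<\infty$ for some $\zeta>1$ (Meyn and Tweedie, 1993, Theorems 15.0.1 and 15.2.6). Choose such a set with $|\log\lambda_1|\le L_0$ on $A$.

Put $V=1$ on $A$ and $V(x)=E_x\zeta^{\eta_A}$ off $A$. Then $KV=V/\zeta$ off $A$, and $KV$ is bounded on $A$. Kac's formula gives $\int V\,d\pi<\infty$. Hence, for some finite $M$,

$$\log(V/KV)\ge\log\zeta-M1_A\qquad\pi\text{-almost everywhere.}\tag{S.13}$$

For $0<\varepsilon\le1/4$ and $L>0$, define

$$f=\exp\{\varepsilon\min(|\log\lambda_1|,L)\},\qquad f_0=\exp\{\varepsilon\min(|\log T|/2,L)\}.$$

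Write $K=K_0PK_1$. Here $K_0$ consists of Steps 1–3, $P$ is the step that changes $\lambda_1$, and $K_1$ is either the identity or $P_{\lambda_2}$. The measure $f\pi$ is invariant under $K_0$ and $K_1$. With $V_1=K_1V$, two applications of Jensen's inequality give

$$\int f\log\frac V{KV}\,d\pi\le\int f\log\frac{V_1}{PV_1}\,d\pi .$$

Apply the inequality $vz\le v\log v-v+e^z$ with $v=f/f_0$ and $z=\log(V_1/PV_1)$, and multiply by $f_0$. Since $f_0$ is a function of $\theta$, we have $\int f_0V_1/PV_1\,d\pi=\int f_0\,d\pi$. Therefore

$$\int f\log\frac V{KV}\,d\pi\le\int\Big\{f\log\frac f{f_0}-f+f_0\Big\}d\pi .$$

Now $|\log(f/f_0)|\le\varepsilon|\Delta|$. So the last integrand is at most

$$\tfrac12f\varepsilon^2\Delta^2e^{|\Delta|/4}\lesssim\varepsilon^2fe^{|\Delta|/2}.$$

Because $f$ is a function of $\lambda$, (S.10) bounds its integral by $c_N\varepsilon^2\int f\,d\pi$, where $c_N$ depends only on $N$. Combining this with (S.13),

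$$(\log\zeta-c_N\varepsilon^2)\int f\,d\pi\le Me^{\varepsilon L_0}.$$

Choose $\varepsilon$ with $c_N\varepsilon^2<\log\zeta$ and let $L\to\infty$. Monotone convergence gives $E_\pi e^{\varepsilon|\log\lambda_1|}<\infty$. ∎
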